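# Smooth pregaussian classes that are not Donsker

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nickl's examples of Besov balls that are pregaussian but not Donsker have an infinite envelope. We determine how regular a class with these two properties can be. Let $\mathbb P$ have a bounded density on the unit cube of $\mathbb R^d$, and let $0<\sigma<d/2<s$. Consider classes that are bounded in the Hölder-Zygmund space $\mathcal C^\sigma$ and have $L^2$-entropy $O(\varepsilon^{-d/s})$. All convex classes of this kind are $\mathbb P$-Donsker if and only if $s+\sigma>d$. Without convexity the exact condition is $s\sigma\ge d^2/4$. Balls of Besov-Morrey spaces are extremal among convex classes, also for the rate of uniform convergence. On the line $s+\sigma=d$ they are pregaussian and have rate $n^{-1/2}$, but they are not Donsker.

## 1. Introduction

Nickl [11], complementing Nickl and Pötscher [12], found two local obstructions to the Donsker property of the unit ball of the Besov space $B^s_{pq}(\mathbb R^d)$. For $s<d/2$ the Gaussian limit does not exist, and for $s<d/p$ the envelope is infinite. If $p<2$, the balls with $d/2<s<d/p$ are therefore pregaussian, for suitable laws, without being Donsker. They have become the standard concrete examples of this phenomenon, see Giné and Nickl [4], [5]. They fail for a drastic reason, however: the empirical process is not even a bounded functional on them. Subtler failures are known from probability in Banach spaces, see Strassen and Dudley [15], Pisier and Zinn [13], Chapter 10 in [9], and Giné and Zinn [6], who use iterated $\ell_p$-norms. This suggests asking how far the examples in [11] can be improved. How smooth can the functions be, and how small can the entropy be, before the central limit theorem is forced to hold?

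We answer this for laws with a bounded density on the unit cube. Suppose that a class is bounded in $\mathcal C^\sigma$ and has $L^2$-entropy $O(\varepsilon^{-d/s})$, where $0<\sigma<d/2<s$. Existing tools give two sufficient conditions for the Donsker property. Interpolating the sup-norm between $L^2$ and $\mathcal C^\sigma$ and applying the bracketing central limit theorem requires $(s-d/2)\sigma>d^2/4$. For convex classes, the width estimate of Li and Siegel [10] places the class in a Hilbert-Schmidt ellipsoid if $s>d$. We show that the exact conditions are

$$\frac{s+\sigma}{2}>\frac d2\quad\text{for convex classes},\qquad\qquad \sqrt{s\sigma}\ge\frac d2\quad\text{for arbitrary classes}.$$

The extremal convex classes are balls of Besov-Morrey spaces, for which we find the Donsker threshold and the exact rate of convergence. One extremal example is elementary. Take the smooth compactly supported functions on $\mathbb R^3$ whose derivatives of order at most two have $L^1$-norm at most one on every line parallel to the first axis. This class is uniformly bounded, uniformly Lipschitz and pregaussian, and the empirical measure converges uniformly over it at rate $n^{-1/2}$. It is nevertheless *not* Donsker.

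## 2. Besov-Morrey spaces

Let $\varphi_0$ be a real, even $C^\infty$-function on $\mathbb R^d$ that equals $1$ on the unit ball and vanishes outside the ball of radius $3/2$. For $j\ge1$ put $\varphi_j=\varphi_0(2^{-j}\cdot)-\varphi_0(2^{1-j}\cdot)$. With $F$ the Fourier transform, write $f_j=F^{-1}(\varphi_jFf)$. For $\sigma>0$, the space $\mathcal C^\sigma=B^\sigma_{\infty\infty}(\mathbb R^d)$ consists of the bounded continuous real functions with $\sup_j2^{j\sigma}\|f_j\|_\infty<\infty$.

**Definition 1** (Besov-Morrey spaces). Let $1\le p<\infty$, $1\le q\le\infty$, $0<\kappa<d$ and $s>(d-\kappa)/p$. The Morrey norm is

$$\|g\|_{\mathcal M}=\sup_{x\in\mathbb R^d,\ r>0}\Big(r^{-\kappa}\int_{B(x,r)}|g|^p\Big)^{1/p}.$$

The space $N^{s,\kappa}_{pq}$ consists of the bounded continuous real functions $f$ for which $(2^{js}\|f_j\|_{\mathcal M})_{j\ge0}$ lies in $\ell_q$. It is normed by the $\ell_q$-norm of this sequence.

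**Remark 2.** These spaces go back to Kozono and Yamazaki [8]. They are often denoted by $\mathcal N^s_{u,p,q}$, with $d/u=(d-\kappa)/p$. The choice $\kappa=0$ would give the norm of $B^s_{pq}(\mathbb R^d)$. By Lemma 10 in the Appendix, $N^{s,\kappa}_{pq}$ is imbedded into $\mathcal C^\sigma$ for $\sigma=s-(d-\kappa)/p$.

Let $I=[0,1)^d$. For $r<\infty$, $\|\cdot\|_r$ denotes the $L^r$-norm for Lebesgue measure on $I$. Fix an integer $M$ larger than the smoothness indices under consideration. Let $V_j$ be the space of functions on $I$ that are polynomials of degree less than $M$ on each half-open dyadic cube of side $2^{-j}$. Let $\Pi_j$ be the orthogonal projection of $L^2(I)$ onto $V_j$, and put $\Pi_{-1}=0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$.

The logarithm of the $\varepsilon$-covering number of a set $\mathcal F$ is denoted by $H(\varepsilon,\mathcal F,\|\cdot\|)$. We write $\lesssim$ for an inequality up to a constant, and $\sim$ if it holds in both directions. The constants may depend on the class, its parameters and the law, but not on $n$, $\varepsilon$ or the scale indices.

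**Definition 3.** A class $\mathcal F$ has *order* $(\sigma,s)$ if it is a bounded subset of $\mathcal C^\sigma$ and $H(\varepsilon,\mathcal F,\|\cdot\|_2)\lesssim\varepsilon^{-d/s}$.

## 3. Main results

Except in Remark 8, **$\mathbb P$ is a probability measure on $I$ with a bounded Lebesgue density.** Let $X_1,X_2,\dots$ be independent with law $\mathbb P$. Write $\mathbb P_n$ for the empirical measure, $\nu_n=\sqrt n(\mathbb P_n-\mathbb P)$ and $\|\nu_n\|_{\mathcal F}=\sup_{f\in\mathcal F}|\nu_nf|$. The terms pregaussian and Donsker are used as in [11]. All suprema below run over sets that are separable in the sup-norm, so they are measurable.

Dudley's entropy theorem shows that a class of order $(\sigma,s)$ with $s>d/2$ is $\mathbb P$-pregaussian. To disprove the Donsker property we use asymptotic equicontinuity: if $\mathcal F$ is $\mathbb P$-Donsker, $0\in\mathcal F$ and $\delta_n\to0$, then

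$$\sup\{|\nu_nf|:f\in\mathcal F,\ \|f\|_\infty\le\delta_n\}\to0\quad\text{in probability}.\tag{1}$$

For the laws considered here, Theorems 5 and 7 and Corollary 12 in [11] give the following.

**Proposition 4** (Nickl). *Let $\mathcal U$ be any selection of representatives of the unit ball of $B^s_{pq}(\mathbb R^d)$, where $1\le p<2$, $1\le q\le\infty$ and $s>d/2$. Then $H(\varepsilon,\mathcal U,\|\cdot\|_2)\lesssim\varepsilon^{-d/s}$, and $\mathcal U$ is $\mathbb P$-pregaussian. If $s<d/p$, then $\mathcal U$ is not $\mathbb P$-Donsker.*

Section 3.1 gives examples of the same kind that consist of uniformly Hölder continuous functions. Section 3.2 shows that no convex class can do better, and Section 3.3 treats classes that need not be convex.

### 3.1. Norm balls

**Theorem 5.** *Let $\mathcal U$ be the closed unit ball of $N^{s,\kappa}_{pq}$, where $1\le p<2$, $1\le q\le\infty$, $0<\kappa<d$ and $\sigma:=s-(d-\kappa)/p>0$.*

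1. *If $s>d/2$, then $\mathcal U$ has order $(\sigma,s)$ and is $\mathbb P$-pregaussian.*
2. *$\mathcal U$ is $\mathbb P$-Donsker if and only if $\sigma>\kappa/2$, that is, if and only if*
$$s>\frac\kappa2+\frac{d-\kappa}{p}.$$
3. *If $\sigma\le\kappa/2$, then $E\|\mathbb P_n-\mathbb P\|_{\mathcal U}\sim n^{-\sigma/\kappa}$ as $n\to\infty$.*

*Proof.* The set $\mathcal U$ is bounded in $\mathcal C^\sigma$ by Lemma 10. For $f\in\mathcal U$, the integral of $|f_j|$ over any ball of radius one is $\lesssim2^{-js}$. Hence $\int|f_j|w\lesssim2^{-js}$ for $w(x)=(1+\|x\|^2)^{-(d+1)/2}$. The norm $\sup_j2^{js}\int|f_j|w$ is equivalent to the $B^s_{1\infty}(\mathbb R^d)$-norm of $wf$ (Theorem 4.2.2 in [3]). Since $w$ is bounded below on $I$, Proposition 4 gives Part 1.

*Upper bounds.* Fix $r\in(p,2)$, let $t>2$ be its conjugate exponent, and put $\eta=1/r-1/2=1/2-1/t$. Lemma 10 gives $\|\Delta_jf\|_\infty\lesssim2^{-j\sigma}$ and $\|\Delta_jf\|_p\lesssim2^{-js}$ for $f\in\mathcal U$. Therefore

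$$\|\Delta_jf\|_r\le\|\Delta_jf\|_p^{p/r}\|\Delta_jf\|_\infty^{1-p/r}\lesssim2^{-j\sigma}2^{-j(d-\kappa)/r}.$$

Transport a fixed basis of $V_0$ to each dyadic cube of side $2^{-j}$ by translation and dilation. This gives a uniformly bounded basis $(\phi_i)$ of $V_j$ with $\lesssim2^{jd}$ elements. The coefficients $(c_i)$ of $\Delta_jf$ in this basis satisfy

$$\Big(\sum_i|c_i|^r\Big)^{1/r}\lesssim2^{jd/r}\|\Delta_jf\|_r\lesssim2^{j(\kappa/2-\sigma)}2^{j\kappa\eta}.$$

By Rosenthal's inequality, $E|\nu_n\phi_i|^t\lesssim2^{-jdt/2}+n^{1-t/2}2^{-jd}$. Consequently $E(\sum_i|\nu_n\phi_i|^t)^{1/t}\lesssim2^{-jd\eta}+n^{-\eta}$. Hölder's inequality and the trivial bound $|\nu_ng|\le2\sqrt n\|g\|_\infty$ now yield

$$E\|\nu_n\|_{\Delta_j\mathcal U}\lesssim
\begin{cases}
2^{j(\kappa/2-\sigma)}\big[2^{-j(d-\kappa)\eta}+(2^{j\kappa}/n)^\eta\big]&\text{if }2^{j\kappa}\le n,\\[2pt]
\sqrt n\,2^{-j\sigma}&\text{if }2^{j\kappa}>n.
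\end{cases}\tag{2}$$

Both expressions are $\lesssim2^{j(\kappa/2-\sigma)}$. If $\sigma>\kappa/2$, this is summable, and $\mathcal U$ is Donsker by Lemma 11. If $\sigma\le\kappa/2$, the first factor in the first line of (2) is at most $n^{1/2-\sigma/\kappa}$, and the square brackets have a bounded sum. The second line also sums to $O(n^{1/2-\sigma/\kappa})$. This is the upper bound in Part 3.

*Lower bounds.* Let $\sigma\le\kappa/2$. We use test functions built from bumps adapted to the sample, a device that goes back to Bakhvalov [2]. Define $N$ by $N^\kappa=C_0n$, with $C_0\ge1$ to be chosen. Call $X_i$ *crowded* if, for some integer $l\ge0$, at least $2^{l\kappa}$ of the other $n-1$ sample points lie within distance $2^{l+2}/N$ of it. This is impossible for $2^l>N$. Since $\kappa<d$, Markov's inequality gives

$$\Pr(X_i\text{ is crowded})\lesssim\sum_{l:\,2^l\le N}n(2^l/N)^d2^{-l\kappa}\lesssim nN^{-\kappa},$$

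with constants independent of $C_0$. Choose $C_0$ so that this probability is at most $1/4$. Then, with probability at least $1/2$, the set $S$ of indices of uncrowded points has at least $n/2$ elements.

Let $\chi\ge0$ be smooth and supported in the unit ball, with $\chi(0)=1$, and put

$$g=N^{-\sigma}\sum_{i\in S}\chi(N(\cdot-X_i)).\tag{3}$$

The condition for $l=0$ makes the supports of the summands disjoint. A ball of radius $2^l/N$ meets at most $1+2^{l\kappa}$ of these supports, because the corresponding centres are within $2^{l+2}/N$ of each other. Thus, for $\rho\ge1/N$, the part of the support of $g$ in a ball of radius $\rho$ has volume $\lesssim\rho^\kappa N^{\kappa-d}$. The same holds for $\rho<1/N$, since then $\rho^d\le\rho^\kappa N^{\kappa-d}$. It follows that

$$\|D^\alpha g\|_{\mathcal M}\lesssim N^{|\alpha|-\sigma-(d-\kappa)/p}=N^{|\alpha|-s},\qquad|\alpha|\le M.$$

By Lemma 10, $cg\in\mathcal U$ for a nonrandom $c>0$ that does not depend on $n$.

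On the event $|S|\ge n/2$ we have $\mathbb P_ng\ge N^{-\sigma}/2$, whereas $\mathbb Pg\lesssim N^{-\sigma}nN^{-d}=o(N^{-\sigma})$. So for large $n$, with probability at least $1/2$,

$$\nu_n(cg)\gtrsim n^{1/2-\sigma/\kappa}\ge1.$$

This completes Part 3. It also contradicts (1), because $\|g\|_\infty\lesssim N^{-\sigma}\to0$, and so completes Part 2. □

The threshold in Part 2 is strictly larger than both $d/2$ and $(d-\kappa)/p$. For every $p<2$ and $0<\kappa<d$ there is thus an interval of values of $s$ for which the ball is bounded in a Hölder norm and pregaussian, but not Donsker. At the right endpoint of this interval $\sup_nE\|\nu_n\|_{\mathcal U}$ is finite as well. Since none of this depends on $q$, the result carries over to Sobolev classes with a mixed norm.

**Corollary 6.** *Let $a$ and $k$ be integers with $1\le a<\min(k,d)$ and $2k>d$. Let $\mathcal W$ be the set of smooth compactly supported functions on $\mathbb R^a\times\mathbb R^{d-a}$ such that*

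$$\int_{\mathbb R^a}|D^\alpha f(y,z)|\,dy\le1\qquad\text{for all }z\in\mathbb R^{d-a}\text{ and }|\alpha|\le k.$$

*Then $\mathcal W$ has order $(k-a,k)$ and is $\mathbb P$-pregaussian. It is $\mathbb P$-Donsker if and only if $2k>d+a$. If $2k\le d+a$, then $E\|\mathbb P_n-\mathbb P\|_{\mathcal W}\sim n^{-(k-a)/(d-a)}$.*

*Proof.* Put $p=1$, $\kappa=d-a$, $s=k$ and $\sigma=k-a$. Fubini's theorem gives $\|D^\alpha f\|_{\mathcal M}\lesssim1$ for $f\in\mathcal W$ and $|\alpha|\le k$. By (8) in the Appendix, $\mathcal W$ is bounded in $N^{k,\kappa}_{1\infty}$. The positive assertions and the upper bound thus follow from Theorem 5.

For the rest, let $S$ in (3) index the sample points whose $z$-component is at distance more than $2/N$ from the $z$-components of all the others. A given index is excluded with probability $\lesssim nN^{-\kappa}$, which is at most $1/4$ for large $C_0$. Each plane $\mathbb R^a\times\{z\}$ meets at most one bump. Hence $\int|D^\alpha g(y,z)|\,dy\lesssim N^{|\alpha|-\sigma-a}\le1$ for $|\alpha|\le k$, so $cg\in\mathcal W$ for a fixed $c>0$. The last paragraph of the preceding proof now applies. □

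The example in the Introduction is the case $(d,k,a)=(3,2,1)$. Integration along lines shows that its members and their first partial derivatives are bounded by one.

### 3.2. Convex classes

We now show that the case $p=1$ of Theorem 5 cannot be improved by any convex class. No invariance or multiscale structure is assumed.

**Theorem 7.** *Let $0<\sigma<d/2<s$.*

1. *If $s+\sigma>d$, every convex class of order $(\sigma,s)$ is $\mathbb P$-Donsker.*
2. *If $s+\sigma\le d$, every convex class $\mathcal F$ of order $(\sigma,s)$ satisfies*
$$E\|\mathbb P_n-\mathbb P\|_{\mathcal F}\lesssim n^{-\sigma/(d-s+\sigma)}.$$
3. *If $s+\sigma\le d$, the unit ball of $N^{s,\,d-s+\sigma}_{1q}$, $1\le q\le\infty$, is a convex class of order $(\sigma,s)$ that attains this rate and is not $\mathbb P$-Donsker.*

*Proof.* Part 3 is Theorem 5 with $p=1$ and $\kappa=d-s+\sigma\in[2\sigma,d)$.

For the other parts we may assume that $\mathcal F$ is symmetric. Indeed, $\mathcal F$ lies in a translate of $\mathcal F-\mathcal F$, which is convex and has the same order. We may also assume $s<d$: this is automatic in Part 2, and in Part 1 we can decrease $s$. Put $\beta=s/d\in(1/2,1)$ and $h_j=2^{-j\sigma}$.

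Let $K_j$ be the closure of $\Delta_j\mathcal F$ in $V_j$. It is symmetric and convex, of dimension $\lesssim2^{jd}$, and its elements have sup-norm $\lesssim h_j$ by Lemma 10. As $\Delta_j$ is an orthogonal projection and $\mathbb P$ has a bounded density,

$$H(\varepsilon,K_j,L^2(\mathbb P))\lesssim\varepsilon^{-1/\beta}\quad\text{uniformly in }j.$$

For $0\in G\subseteq K_j$, let $Z(G)$ and $\varrho(G)$ be as in Lemma 13 in the Appendix. Since $\varrho(G)\lesssim h_j\le1$, symmetrization and that lemma give

$$E\|\nu_n\|_G\le2Z(G)\lesssim\big(2^{j(d-s)}\varrho(G)\big)^{1/2}\lesssim2^{j(d-s-\sigma)/2}.\tag{4}$$

If $s+\sigma>d$, the right side is summable, and Lemma 11 proves Part 1.

If $s+\sigma<d$, use (4) with $G=K_j$ when $2^{j(d-s+\sigma)}\le n$, and use $E\|\nu_n\|_{K_j}\lesssim\sqrt n\,h_j$ for the remaining $j$. Both geometric sums are $\lesssim n^{1/2-\sigma/(d-s+\sigma)}$, as required.

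It remains to prove $\sup_nE\|\nu_n\|_{\mathcal F}<\infty$ when $s+\sigma=d$. In this case $2^{j(d-s)}=1/h_j$. Fix $\gamma\in(1,2\beta)$, and choose a net $T_j\subseteq K_j$ of $L^2(\mathbb P)$-radius $h_j^\gamma$ with $\log|T_j|\lesssim h_j^{-\gamma/\beta}$. Hoeffding's inequality gives

$$E\|\nu_n\|_{T_j}\lesssim h_j^{1-\gamma/(2\beta)}.$$

Moreover $K_j\subseteq T_j+2G_j$, where $G_j=\{g\in K_j:\mathbb Pg^2\le h_j^{2\gamma}\}$. By (4) we have $Z(G_j)\lesssim1$. Symmetrization and the contraction principle (Theorem 4.12 in [9]), applied to the squares $g^2$, therefore give

$$\varrho(G_j)^2\lesssim h_j^{2\gamma}+n^{-1/2}h_jZ(G_j)\lesssim h_j^{2\gamma}+n^{-1/2}h_j.$$

Inserting this improved bound into (4), we obtain

$$E\|\nu_n\|_{K_j}\lesssim h_j^{1-\gamma/(2\beta)}+h_j^{(\gamma-1)/2}+(\sqrt n\,h_j)^{-1/4}.$$

The sum of these terms over all $j$ with $\sqrt n\,h_j\ge1$ is bounded in $n$. So is the sum of the trivial bounds $\sqrt n\,h_j$ over the remaining $j$. □

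**Remark 8.** Part 1 holds for every Borel probability measure $\mathbb P$ on $I$, provided the entropy in Definition 3 is taken in $L^2(\mathbb P)$. To see this, let $\Pi_j$ be the $L^2(\mathbb P)$-projection onto $V_j$. On a dyadic cube $Q$ of side $2^{-j}$ with $\mathbb P(Q)>0$, choose a basis $(u_i)$ of the polynomials of degree less than $M$, modulo null functions, that is orthonormal for $\mathbb P(\cdot\mid Q)$. Each $f\in\mathcal F$ is within $O(h_j)$ of $V_j$ in the sup-norm. Hence $|f-\Pi_jf|\lesssim h_j(1+\sum_i|u_i|)$ on $Q$, outside a null set that does not depend on $f$. The functions $f-\Pi_jf$ thus have an envelope of $L^2(\mathbb P)$-norm $\lesssim h_j$. This gives $\varrho(K_j)\lesssim h_j$, and (4) and Lemma 11 apply as before.

### 3.3. Arbitrary classes

Without convexity the arithmetic mean of $s$ and $\sigma$ is replaced by the geometric mean, and the limiting case is now Donsker.

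**Theorem 9.** *Let $0<\sigma<d/2<s$. Every class of order $(\sigma,s)$ is $\mathbb P$-Donsker if and only if $s\sigma\ge d^2/4$.*

*Proof.* Suppose first that $s\sigma<d^2/4$. Fix a smooth compactly supported $\chi\ge0$ that equals one on $I$. For a dyadic cube $Q$, let $\chi_Q$ be the translate and dilate of $\chi$ that corresponds to $Q$. Put $n_j=\lceil2^{2j\sigma}\rceil$. Let $\mathcal F_j$ consist of the functions $2^{-j\sigma}\sum_{Q\in S}\chi_Q$, where $S$ is a set of at most $n_j$ dyadic cubes in $I$ of side $2^{-j}$. Let $\mathcal F=\bigcup_{j\ge1}\mathcal F_j$.

The supports of the $\chi_Q$ at a given level have bounded overlap. Hence $\mathcal F$ is bounded in $\mathcal C^\sigma$ by Lemma 10, and $\|f\|_2\lesssim2^{-jd/2}$ for $f\in\mathcal F_j$. Also $\log|\mathcal F_j|\lesssim j2^{2j\sigma}$. For $\varepsilon\le1/2$ it follows that

$$H(\varepsilon,\mathcal F,\|\cdot\|_2)\lesssim\varepsilon^{-4\sigma/d}\log(1/\varepsilon)\lesssim\varepsilon^{-d/s},$$

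so $\mathcal F$ has order $(\sigma,s)$. For $n=n_j$, let $S$ be the set of cubes that contain a sample point. The corresponding function satisfies $\nu_nf\ge\sqrt n\,2^{-j\sigma}(1-O(n2^{-jd}))\ge1/2$ for large $j$. This contradicts (1).

Now let $s\sigma\ge d^2/4$, and let $\mathcal F$ have order $(\sigma,s)$. Decreasing $s$, we may assume equality. Then $\beta=s/d$ and $\tau=\sigma/d$ satisfy $\tau<1/2<\beta$ and $\beta\tau=1/4$. We need two estimates.

First, let $k\ge1$ and $0<\theta\le1$, and consider the functions $g\in\mathcal F-\mathcal F$ with $\|g\|_2\lesssim k^{-\beta}$. Let $\Pi=\Pi_j$ for the largest $j\ge0$ with $2^{jd}\le\theta^2k^{2\beta}$, and let $\Pi=0$ if there is no such $j$. The Cauchy-Schwarz inequality in an orthonormal basis of $V_j$, together with Lemma 10, gives

$$E\sup_g|\nu_n(\Pi g)|\lesssim\theta,\qquad\|g-\Pi g\|_\infty\lesssim(\theta^2k^{2\beta})^{-\tau}\le\theta^{-1}k^{-1/2},\qquad\mathbb P(g-\Pi g)^2\lesssim k^{-2\beta}.\tag{5}$$

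Second, let $G$ be a finite class with $\log(2|G|)\lesssim k$ whose members satisfy $|g|\le h$ and $\mathbb Pg^2\le\delta^2$. Since $e^x\le1+x+x^2e^{|x|}/2$, the exponential moment bound gives

$$\sqrt n\,E\|\nu_n\|_G\le t^{-1}\log(2|G|)+nt\delta^2e^{2th}\qquad\text{for all }t>0.$$

For $L\ge1$ take $t=\min(\sqrt{k/n}/\delta,\,L/h)$. With a constant independent of $L$, we get

$$E\|\nu_n\|_G\lesssim e^{2L}\sqrt k\,\delta+\frac{kh}{L\sqrt n}.\tag{6}$$

Choose maps $\pi_l:\mathcal F\to\mathcal F$ with $\|f-\pi_lf\|_2\le2^{-l\beta}$ and $\log|\pi_l\mathcal F|\lesssim2^l$. Fix $L\ge1$ and $l_0\ge0$. For large $n$, let $l_1>l_0$ be the largest integer with $2^{l_1}\le Ln$, and put $\theta_l=(2^l/(L^2n))^{1/4}$ for $l\le l_1$. Then $\theta_l\le L^{-1/4}$ and $\theta_{l_1}\sim L^{-1/4}$.

Apply (5) with $k=2^l$ and $\theta=\theta_l$ to the links $g=\pi_lf-\pi_{l-1}f$, and apply (6) to the functions $g-\Pi g$. The last term in (6) is $\lesssim\theta_l^{-1}\theta_l^2$, so

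$$E\sup_f|\nu_n(\pi_lf-\pi_{l-1}f)|\lesssim\theta_l+e^{2L}2^{l(1/2-\beta)}.$$

For the remainder, (5) and the trivial bound give

$$E\sup_f|\nu_n(f-\pi_{l_1}f)|\lesssim\theta_{l_1}+\theta_{l_1}^{-1}(n2^{-l_1})^{1/2}\lesssim L^{-1/4}.$$

Summing over $l_0<l\le l_1$, we arrive at

$$\limsup_nE\sup_f|\nu_n(f-\pi_{l_0}f)|\lesssim L^{-1/4}+e^{2L}2^{l_0(1/2-\beta)}.$$

This is arbitrarily small if first $L$ and then $l_0$ is chosen large. Lemma 11 completes the proof. □

For instance, let $d=3$ and $\sigma=1$, and write the entropy bound as $\varepsilon^{-\alpha}$. The two earlier conditions mentioned in the Introduction require $\alpha<4/5$ and, for convex classes, $\alpha<1$. The exact conditions are $\alpha\le4/3$ and, for convex classes, $\alpha<3/2$. The class $\mathcal W$ with $(d,k,a)=(3,2,1)$ is a convex counterexample at $\alpha=3/2$.

## Appendix A: Technical results

**Lemma 10.** *Let $\|\cdot\|_*$ be either $\|\cdot\|_{\mathcal M}$ or the sup-norm on $\mathbb R^d$.*

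1. *We have $\|f_j\|_\infty\lesssim2^{j(d-\kappa)/p}\|f_j\|_{\mathcal M}$.*
2. *Let $0<t<M$ and $N\ge1$. If $f$ is smooth and $\|D^\alpha f\|_*\le N^{|\alpha|-t}$ for $|\alpha|\le M$, then $\sum_j2^{jt}\|f_j\|_*\lesssim1$, uniformly in $N$.*
3. *For $j\ge-1$, we have $\sup_I|f-\Pi_jf|\lesssim2^{-j\sigma}$ on bounded subsets of $\mathcal C^\sigma$, and $\|f-\Pi_jf\|_p\lesssim2^{-js}$ on bounded subsets of $N^{s,\kappa}_{pq}$.*

*Proof.* There is a Schwartz function $\psi$ with $f_j=f_j*2^{jd}\psi(2^j\cdot)$ for all $j$. By Hölder's inequality, the mean of $|f_j|$ over any cube of side $2^{-j}$ is $\lesssim2^{j(d-\kappa)/p}\|f_j\|_{\mathcal M}$. Splitting the convolution over such cubes proves Part 1.

Both norms are translation invariant, so $\|g*\phi\|_*\le\|g\|_*\int|\phi|$. Differentiating the convolution gives

$$\|D^\alpha f_j\|_*\lesssim2^{j|\alpha|}\|f_j\|_*.\tag{7}$$

For $j,k\ge1$, write $\varphi_j(x)=\sum_{i=1}^dx_i^k\,[x_i^k\varphi_j(x)/\sum_lx_l^{2k}]$. By scaling, the inverse Fourier transform of each square bracket has $L^1$-norm $\lesssim2^{-jk}$. Hence

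$$\|f_j\|_*\lesssim2^{-jk}\max_{|\alpha|\le k}\|D^\alpha f\|_*,\tag{8}$$

and this is also true if $j=0$ or $k=0$. Under the hypothesis of Part 2, (8) with $k=0$ and $k=M$ gives $2^{jt}\|f_j\|_*\lesssim\min\{(2^j/N)^t,(N/2^j)^{M-t}\}$. This has a bounded sum.

For Part 3, the Bramble-Hilbert inequality on each dyadic cube shows that, for smooth $g$ and $1\le r\le\infty$,

$$\|g-\Pi_jg\|_{L^r(I)}\lesssim\min\Big\{\|g\|_{L^r(I)},\ 2^{-jM}\max_{|\alpha|=M}\|D^\alpha g\|_{L^r(I)}\Big\}.$$

Apply this to $g=f_i$, use (7) and $\|g\|_p\lesssim\|g\|_{\mathcal M}$, and sum over $i$. □

**Lemma 11.** *Let $\mathcal F$ be uniformly bounded. Suppose that for each $\varepsilon>0$ there is a map $\pi$ from $\mathcal F$ into a bounded subset of a finite-dimensional space of bounded measurable functions such that $\limsup_nE\sup_f|\nu_n(f-\pi f)|\le\varepsilon$. Then $\mathcal F$ is $\mathbb P$-Donsker. In particular, a bounded subset $\mathcal F$ of $\mathcal C^\sigma$ is $\mathbb P$-Donsker if $\sum_j\sup_nE\|\nu_n\|_{\Delta_j\mathcal F}<\infty$.*

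*Proof.* Rounding coefficients in a basis, we may assume that $\pi$ has finite range, at the cost of replacing $\varepsilon$ by $2\varepsilon$. The level sets of $\pi$ then verify the finite partition criterion for asymptotic tightness, and the marginals converge. Theorems 1.5.4 and 1.5.6 in [16] give the first claim. For the second, take $\pi=\Pi_J$ with $J$ large. □

The next two lemmas are the only place where convexity is exploited. The packing argument in Lemma 13 is that of Talagrand's proof of the dual Sudakov inequality (Section 3.3 in [9]). Jambulapati, Lee, Liu and Sidford [7] use it with densities that are exponential in a power of a norm. Here only the entropy of the convex set is known, and Lemma 12 builds a suitable density from that information, one scale at a time. For balls of reproducing kernel Hilbert spaces, Steinwart [14] compares empirical and $L^2(\mathbb P)$-entropy by spectral methods.

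**Lemma 12.** *Let $K$ be the closed unit ball of a norm $\|\cdot\|_K$ on a real vector space $V$ of dimension $D\ge1$, and let $|\cdot|$ be a seminorm on $V$. Suppose that $H(\varepsilon,K,|\cdot|)\le(A/\varepsilon)^{1/\beta}$ for all $\varepsilon>0$, where $A>0$ and $0<\beta<1$. Then there is a probability measure $\mu$ on $V$ such that*

$$\mu(y+W)\ge e^{-\|y\|_K}\mu(W)\qquad\text{and}\qquad\mu\{x:|x|\le C_\beta AD^{1-\beta}\}\ge\frac1{2e}$$

*for all $y\in V$ and all Borel sets $W$, where $C_\beta$ depends only on $\beta$.*

*Proof.* Choose $J$ with $D\le2^J<2D$. For $0\le i\le J$ let $\theta_i=c_\beta2^{-(J-i)(1-\beta)/2}$, with $c_\beta>0$ so small that $\sum_i\theta_i\le1$. Put

$$t_i=\frac{2^{i+2}}{\theta_i},\qquad r_i=A\sum_{l=i}^Jt_l2^{-l\beta},\qquad B_i=\{x:|x|\le r_i\},\qquad B_{J+1}=\{0\}.$$

Summing a geometric series gives $r_0\le C_\beta AD^{1-\beta}$. The functions

$$\psi_i(x)=\theta_i\inf_{z\in B_{i+1}}\|x-z\|_K$$

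are even and convex. Let $\mu_i$ be the probability measure with Lebesgue density proportional to $\exp(-\psi_i-\dots-\psi_J)$. It exists because $\psi_J=\theta_J\|\cdot\|_K$. We show by downward induction on $i$ that

$$\mu_i\{\psi_i<2^{i+2}\}\ge\tfrac12\qquad\text{and}\qquad\mu_i(B_i)\ge\tfrac12e^{-2^i}.\tag{9}$$

For each $i$, the first inequality implies the second. Indeed, $\{\psi_i<2^{i+2}\}\subseteq B_{i+1}+t_iK$, and $K$ is covered by at most $e^{2^i}$ balls of $|\cdot|$-radius $A2^{-i\beta}$. So this set is covered by at most $e^{2^i}$ translates of $B_i$. By Anderson's inequality [1], an even log-concave density gives no translate of a symmetric convex set more mass than the set itself.

For $i=J$, the variable $\psi_J$ has under $\mu_J$ a gamma distribution with mean $D\le2^J$. Markov's inequality gives (9).

Suppose that (9) holds for some $i\ge1$. Since $\psi_{i-1}$ vanishes on $B_i$,

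$$\frac{d\mu_{i-1}}{d\mu_i}=\frac{e^{-\psi_{i-1}}}{\int e^{-\psi_{i-1}}d\mu_i}\le2e^{2^i}e^{-\psi_{i-1}}.$$

Hence $\mu_{i-1}\{\psi_{i-1}\ge2^{i+1}\}\le2e^{-2^i}<1/2$, which completes the induction.

Take $\mu=\mu_0$. The second assertion of the lemma follows from (9). The first holds because $\sum_i\psi_i$ is $1$-Lipschitz for $\|\cdot\|_K$. □

**Lemma 13.** *Let $K$ be a compact symmetric convex subset of a space of bounded measurable functions of dimension at most $D$. Suppose that $H(\varepsilon,K,L^2(\mathbb P))\le(A/\varepsilon)^{1/\beta}$ for all $\varepsilon>0$, where $A>0$ and $0<\beta<1$. Let $(\epsilon_i)$ be independent Rademacher variables, independent of the sample. For $0\in G\subseteq K$ put*

$$Z(G)=E\sup_{g\in G}\Big|\frac1{\sqrt n}\sum_{i=1}^n\epsilon_ig(X_i)\Big|,\qquad\varrho(G)=\Big(E\sup_{g\in G}\mathbb P_ng^2\Big)^{1/2}.$$

*Then, with $C$ depending only on $\beta$,*

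$$Z(G)\le C\Big[\varrho(G)+\big(AD^{1-\beta}\varrho(G)\big)^{1/2}\Big].$$

*Proof.* We may assume $K\ne\{0\}$. Apply Lemma 12 on the span of $K$, with the $L^2(\mathbb P)$-seminorm. Put $R=C_\beta AD^{1-\beta}$ and $B=\{g:\mathbb Pg^2\le R^2\}$. Write $|g|_n=(\mathbb P_ng^2)^{1/2}$ and

$$\xi=R+\frac1{\mu(B)}\int_B|g|_n\,d\mu(g).$$

Then $E\xi\le2R$ by Fubini's theorem and Jensen's inequality.

Fix the sample. By Markov's inequality, the set $W=\{g:|g|_n\le2\xi\}$ satisfies $\mu(W)\ge\mu(B)/2\ge1/(4e)$. Let $g_1,\dots,g_m\in K$ have mutual $|\cdot|_n$-distances larger than $\varepsilon$. The sets $(4\xi/\varepsilon)g_i+W$ are disjoint, and each has $\mu$-measure at least $e^{-4\xi/\varepsilon}/(4e)$. Therefore $\log m\le3+4\xi/\varepsilon$.

Let $\hat\varrho=\sup_{g\in G}|g|_n$. Dudley's bound for subgaussian processes (Corollary 2.2.8 in [16]), applied conditionally on the sample, gives

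$$Z(G)\le C\,E\int_0^{2\hat\varrho}(3+4\xi/\varepsilon)^{1/2}\,d\varepsilon\le C'\big(E\hat\varrho+E(\xi\hat\varrho)^{1/2}\big).$$

Since $E\hat\varrho\le\varrho(G)$ and $E(\xi\hat\varrho)^{1/2}\le(2R\,\varrho(G))^{1/2}$, the lemma follows. □
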